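# The Hardest Easy Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an orientation of a finite tree *easy* if it does not primitively positively (pp-) construct the triangle. Unless P = NP, these are exactly the trees whose constraint satisfaction problem (CSP) is in P. We determine their expressive power: a finite structure is pp-constructible from an easy tree if and only if it has bounded width and cyclic polymorphisms of all odd prime arities. This class of structures has a hardest member with just three elements, and we exhibit an easy tree with 635 vertices that pp-constructs it. So one easy tree simulates all others, and a height-one condition holds in all easy trees exactly if it holds in one explicit three-element structure. Bulín's conjecture that easy trees cannot count is a consequence.

## 1 Introduction

The problem $\operatorname{CSP}(\mathbb H)$ of a finite digraph or relational structure $\mathbb H$ asks whether a given finite structure maps homomorphically to $\mathbb H$. Such problems are compared by *pp-constructions* [8]: if $\mathbb H$ pp-constructs $\mathbb A$, then $\operatorname{CSP}(\mathbb A)$ reduces to $\operatorname{CSP}(\mathbb H)$ by gadget replacement. A structure that pp-constructs the triangle $\mathbb K_3$ pp-constructs every finite structure, and its CSP is NP-complete. We call all other structures *easy*. Their CSPs are in P by the theorem of Bulatov [11] and Zhuk [20].

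Throughout, structures are finite and have finite signature, and a *tree* is an orientation of a finite tree.

### 1.1 Computational Complexity

Every CSP is logspace equivalent to the CSP of a digraph [13], and even trees can be NP-hard [16]. Bodirsky, Bulín, Starke, and Wernthaler [9] showed by computer that the smallest trees that are not easy have 20 vertices. Every easy tree up to that size has a majority polymorphism or is solved by arc consistency. They also found candidates for P-complete trees, and left their hardness open. Larger easy trees can be more complicated [2]. This raises the question studied here: *which problems can an easy tree express?*

### 1.2 Descriptive Complexity

A structure has *bounded width* if Datalog solves its CSP. Equivalently, it *cannot count*, that is, it does not pp-construct linear equations modulo any prime [4, 7]. Hell, Nešetřil, and Zhu [17] asked whether some tractable tree fails to have bounded width, and Bulín [12] conjectured that easy trees cannot count. This was verified for special triads [5], special polyads [2], special trees [12], and trees with at most 20 vertices [9]. The conjecture proposes one limitation of easy trees. We find all of them.

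### 1.3 Contributions

Let $V=\{-1,0,1\}$ and let $\mathbb V=(V;\le,\mathrm{Neg},\mathrm{Cond},\{1\})$, where
$$\mathrm{Neg}=\{(x,y)\mid y=-x\},\qquad \mathrm{Cond}=\{(w,y,z)\mid w=0\Rightarrow y=z\}.$$

**Theorem 1.** *For a finite structure $\mathbb A$ the following are equivalent.*

1. *Some easy tree pp-constructs $\mathbb A$.*
2. *$\mathbb V$ pp-constructs $\mathbb A$.*
3. *$\mathbb A$ has bounded width and a cyclic polymorphism of every odd prime arity.*

*Moreover, there is an easy tree with 635 vertices that pp-constructs all these structures.*

The equivalence of 2 and 3 does not mention trees. It says that the bounded width CSPs with these cyclic polymorphisms, on all finite domains together, have a complete problem under gadget reductions. For trees we obtain the following.

1. Every easy tree has bounded width. So the question of Hell, Nešetřil, and Zhu has a negative answer unless P = NP.
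2. It is decidable whether a given height-one condition holds in all easy trees.
3. A tree is easy if and only if it has a ternary weak near-unanimity polymorphism. This is Conjecture 4 of [9].
4. Some easy tree is P-complete and has no symmetric polymorphism of any arity at least two.

The proofs use no computer search. They borrow several ideas:

- Shrinking a consistent instance by absorption and by simple quotients is the strategy of Barto and Kozik [4]. Our consistency notion weakens Kozik's $pq$-consistency [18] so as to allow rotations of odd order.
- Ternary absorption and minimal reducts come from Zhuk [20], Brady [10], and Barto et al. [1].
- The passage from cyclic operations to fixed points of solvable groups is known; see Carvalho and Krokhin [14].
- Lemma 11 is close to Bulín's observation [12] that absorption-free subuniverses of special trees lie on spheres.
- The paths in Section 6 are those of Bulín, Delić, Jackson, and Niven [13].

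### 1.4 Outline of the Article

Section 2 collects the algebraic tools and Section 3 introduces the consistency notion. Section 4 proves that $\mathbb V$ pp-constructs every easy tree. Section 5 proves the implication from 3 to 2 in Theorem 1. Section 6 builds the hardest easy tree and concludes the proof.

## 2 Polymorphisms and Absorption

We use the terminology of [9] for polymorphisms, cores, height-one conditions, and levels of balanced digraphs. All algebras are finite and idempotent.

An operation is *cyclic* if it is invariant under cyclic shifts of its arguments. It is a *wnu* if its value on $(x,\dots,x,y,x,\dots,x)$ does not depend on the position of $y$. A *3-4 WNU pair* consists of a ternary wnu $f$ and a 4-ary wnu $g$ with $f(x,x,y)=g(x,x,x,y)$.

A relation is *subdirect* if it projects onto each factor. A subdirect $R\le B\times C$ is *linked* if it is connected as a bipartite graph. Its *left centre* is $\{b\mid \{b\}\times C\subseteq R\}$. A nonempty subuniverse $Y$ of $B$ is *$n$-absorbing* if some $n$-ary term takes a value in $Y$ whenever at least $n-1$ of its arguments lie in $Y$. **In this article, *absorbing* means 3-absorbing.** An algebra is *absorption-free* if it has no proper absorbing subuniverse.

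### 2.1 Known Results

- **(F1)** [7, 8] $\mathbb B$ pp-constructs $\mathbb A$ if and only if $\mathbb A$ satisfies every height-one condition that $\mathbb B$ satisfies. A structure satisfies the same height-one conditions as the algebra of idempotent polymorphisms of its core. It is easy if and only if this algebra is Taylor.
- **(F2)** [3] An algebra $\mathbf A$ is Taylor if and only if it has a cyclic term of some arity at least two, if and only if it has one of every prime arity greater than $|A|$.
- **(F3)** [4, 7, 19] A structure has bounded width if and only if it has a 3-4 WNU pair. An algebra has such a pair of terms if and only if its variety is congruence meet-semidistributive, if and only if its variety contains no reduct of a nonzero finite module.
- **(F4)** (Loop Lemma [3, 6]) If $B$ is Taylor and a subdirect $S\le B^2$ has closed directed walks of coprime lengths through a common vertex, then $S$ has a loop.
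- **(F5)** ([20]; [1, Proposition 4.3, Corollary 4.5]) Let $B,C$ be Taylor and let $R\le B\times C$ be subdirect. If $C$ has no proper 2-absorbing subuniverse, then the left centre of $R$ is empty or absorbing. If $B=C$ is absorption-free and $R$ is linked, then $R=B^2$.

### 2.2 The Polymorphisms of $\mathbb V$

The polymorphisms of $\mathbb V$ are voting rules that allow abstentions but no ties.

**Lemma 2.** *An operation $g\colon V^n\to V$ is a polymorphism of $\mathbb V$ if and only if it is monotone, odd, and not constant, and $g(x)=0$ holds only if $x$ vanishes at all essential arguments. The structure $\mathbb V$ has a 3-4 WNU pair and cyclic polymorphisms of all odd arities.*

*Proof.* Preserving $\le$ and $\mathrm{Neg}$ means being monotone and odd. Preserving $\mathrm{Cond}$ means that whenever $g(w)=0$, the arguments $i$ with $w_i\ne0$ are inessential. Given these properties, $g(1,\dots,1)=1$ exactly if $g$ is not constant.

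In particular, $g$ is a polymorphism if it is odd, vanishes only at the zero tuple, and equals the sign of $\sum x_i$ whenever this sum is nonzero. Such operations of arities 3 and 4 form a 3-4 WNU pair. For odd $n$, no cyclic shift takes a nonzero tuple to its negative, so the remaining values can be chosen to make $g$ cyclic. ∎

### 2.3 A Common Witness for Absorption

An algebra has *property (O)* if it has a 3-4 WNU pair and cyclic terms of all odd prime arities. The first part of the next lemma is from [1].

**Lemma 3.** *Every Taylor algebra $\mathbf A$ has a Taylor reduct with a ternary term $m$ that witnesses every absorption in every finite algebra of the variety of the reduct. If $\mathbf A$ has (O), then the reduct can be chosen with (O).*

*Proof.* By (F2), either property is witnessed by finitely many operations of bounded arity. So we may assume that the clone of $\mathbf A$ is minimal with the property in question. Let $Y$ absorb $B$ by a term $g$, and let $\mathcal C$ be the clone of term operations that preserve
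$$\rho=(Y\times B)\cup(B\times Y).$$
We show that $\mathcal C$ still has the property.

Let $c$ be a cyclic term of odd arity $n$. The $n$-ary Boolean majority function is a composition of ternary ones. The same composition of $g$ is a term $g_n$ whose value is in $Y$ whenever more than half of its arguments are. Apply $c$ to the values of $g_n$ on the $n$ cyclic shifts of the input. The result $c_n$ is cyclic and has the same behaviour towards $Y$, so it belongs to $\mathcal C$.

Suppose that $\mathbf A$ has (O) but $\mathcal C$ has no 3-4 WNU pair. By (F3), the variety of $(A;\mathcal C)$ contains a reduct $D$ of a nonzero module. Passing to a submodule, we may assume that it has prime exponent. On $D$ the operation $c_n$ is $a(x_1+\dots+x_n)$ with $na=1$. So the exponent is 2, and $c_3(x,x,y)=y$ on $D$. For a 4-ary wnu term $w$ of $\mathbf A$, put
$$t(x,y_1,\dots,y_4)=w\bigl(c_3(x,x,y_1),\dots,c_3(x,x,y_4)\bigr).$$
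Its value is in $Y$ whenever $x$ is, so $t\in\mathcal C$. It satisfies the wnu identities in the $y_i$, and $t(x,y,y,y,y)=c_3(x,x,y)$. Hence on $D$ the $y_i$ have a common coefficient $b$ with $4b=1$, which is impossible.

By minimality, all terms preserve every such $\rho$. Fix a cyclic term $c$ of odd arity $n\ge3$ and put
$$m(x,y,z)=c(x,\dots,x,y,\dots,y,z,\dots,z),$$
with each variable occurring fewer than $n/2$ times. If two of $x,y,z$ lie in $Y$, then the tuple on the right is coordinatewise $\rho$-related to one of its cyclic shifts. Hence $m(x,y,z)\in Y$. ∎

From now on, algebras are taken from the variety of a reduct $\mathbf A$ as in Lemma 3. Absorbing sets are preserved by images and preimages under surjective homomorphisms, by nonempty intersections, and by nonempty restrictions to subalgebras.

They also have the **Helly property**: pairwise intersecting absorbing sets have a common element. For three sets, apply $m$ to elements of the three pairwise intersections. The general case follows by induction.

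Call $S\le B^2$ *almost reflexive* if there are subuniverses $S=S_0\subseteq\dots\subseteq S_k$ of $B^2$ such that each absorbs the next and $S_k$ is reflexive.

**Lemma 4.** *Let $S\le B^2$ be subdirect and almost reflexive.*

1. *$S$ meets $Y^2$ for every absorbing $Y\subseteq B$.*
2. *If $B$ is absorption-free, then $S$ is reflexive.*

*Proof.* We descend along the chain. For 1, let $x\in S_{i+1}\cap Y^2$, and choose $y\in S\cap(Y\times B)$ and $z\in S\cap(B\times Y)$. Then $m(x,y,z)\in S_i\cap Y^2$.

For 2, let $S_{i+1}$ be reflexive. Take a closed directed walk in $S_i$, of length $\ell\geq 1$. Traverse it twice, and insert a loop at the start, in the middle, or at the end. Applying $m$ to these three walks gives a closed walk of length $2\ell+1$ in $S_i$ through the same vertex. By (F4), the set $\{b\mid(b,b)\in S_i\}$ is nonempty. It is absorbing, so it equals $B$. ∎

## 3 Consistent Networks

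A *network* consists of a finite digraph $\mathbb G$ (loops and parallel edges are allowed), an algebra $L_v$ for each vertex $v$, called its *list*, and a subdirect $R_e\le L_u\times L_v$ for each edge $e$ from $u$ to $v$. A *solution* picks an element from each list so that all the $R_e$ are satisfied. A *subnetwork* arises by shrinking the lists to nonempty subuniverses on which the restricted relations remain subdirect. It is *proper* if some list shrinks.

Walks in $\mathbb G$ may use edges in both directions. We write $\gamma\delta$ for concatenation and $\gamma^{-1}$ for reversal. A *realization* of $\gamma$ assigns a list element to each position of $\gamma$ so that the relations of the traversed edges hold. The realizations form an algebra $P_\gamma$, which projects onto the list at each position. Let $R_\gamma$ be its projection to the first and last entry, and let
$$Y+\gamma=\{b\mid (a,b)\in R_\gamma\text{ for some }a\in Y\}.$$
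If $Y$ is absorbing, so is $Y+\gamma$.

An *odd word* in closed walks $p,q$ at the same vertex is an alternating product $p^{\pm1}q^{\pm1}\cdots q^{\pm1}p^{\pm1}$ with arbitrary signs. The single factors $p^{\pm1}$ are included.

**Definition 5.** A network is *consistent* if for all closed walks $p,q$ at a common vertex there is an odd word $w$ in $p,q$ such that $R_w$ is almost reflexive.

We will use the following observation twice.

**(†)** Let $w$ be closed and $R_w$ almost reflexive. Prescribe an absorbing set at each position of $w$, with the same set $Y$ at both ends. If there are realizations through these sets, then their end pairs form an almost reflexive relation on $Y$.

Indeed, this relation absorbs $R_w\cap Y^2$, and the chain for $R_w$ can be intersected with $Y^2$.

### 3.1 Networks from Polymorphisms of $\mathbb V$

A *ballot* on a finite set $B$ is a polymorphism $\varphi\colon V^B\to V$ of $\mathbb V$. Its *support* is the set of its essential arguments. Its *image* under $\pi\colon B\to C$ is the ballot $\chi\mapsto\varphi(\chi\circ\pi)$ on $C$. By Lemma 2, $\varphi(\chi)=0$ exactly if $\chi$ vanishes on the support. So the support of the image is the image of the support.

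**Lemma 6.** *Let every vertex $v$ of a digraph carry an algebra $A_v$ and a ballot $\varphi_v$ on $A_v$. Let every edge $e$ from $u$ to $v$ carry a relation $R_e\le A_u\times A_v$ and a ballot $\varphi_e$ on $R_e$ whose images under the two projections are $\varphi_u$ and $\varphi_v$. Then the subuniverses generated by the supports of the $\varphi_v$, with the restricted relations, form a consistent network.*

*Proof.* Let $X_v$ and $X_e$ be the supports. Then $X_e$ is subdirect in $X_u\times X_v$, so we obtain a network. Fix closed walks $p,q$ at a vertex $r$, and put $n=|X_r|$. For each of the given ballots $\varphi$, with support $X$, and for $\chi\colon X^n\to V$, define
$$\Phi(\chi)=\varphi\bigl(a_1\mapsto\varphi(a_2\mapsto\cdots\varphi(a_n\mapsto\chi(a_1,\dots,a_n))\cdots)\bigr).$$
Each $\Phi$ is monotone and odd, and vanishes only at $\chi=0$.

Let $n$-tuples move along edges coordinatewise, using the relations $X_e$. If $\chi(b)\le\chi'(c)$ whenever $b$ can move to $c$ along $e$, then
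$$\Phi_u(\chi)=\Phi_e(\chi\circ\mathrm{pr}_1)\le\Phi_e(\chi'\circ\mathrm{pr}_2)=\Phi_v(\chi').$$
The same holds for a backward edge. It extends to walks: give an intermediate tuple the largest $\chi$-value of a tuple from which it can be reached.

Let $a\in X_r^n$ enumerate $X_r$. Let $Y$ be the set of tuples reachable from $a$ by a possibly empty product of factors $p^{\pm1}q^{\pm1}$. Let $Y'$ be the set of tuples reachable from $a$ by an odd word. Then $p^{\pm1}$ moves $Y$ into $Y'$, and $q^{\pm1}$ moves $Y'$ into $Y$.

Suppose that $Y\cap Y'=\emptyset$, and let $\chi$ be $1$ on $Y$, $-1$ on $Y'$, and $0$ elsewhere. Then $\chi(b)\le-\chi(c)$ along $p$, and $-\chi(b)\le\chi(c)$ along $q$. Hence $\Phi_r(\chi)=0$, although $\chi\ne0$.

So $Y$ meets $Y'$, and some odd word $w$ moves $a$ to itself. Then $R_w$ contains $(x,x)$ for every $x\in X_r$, and is therefore reflexive. ∎

### 3.2 Recurrent Sets

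An absorbing set $Y\subseteq L_v$ is *recurrent* if it meets $Y+p$ for every closed walk $p$ at $v$. Note that $Y$ meets $Y+p$ if and only if it meets $Y+p^{-1}$.

**Lemma 7.** *Consider a consistent network.*

1. *There are no absorbing set $Y$ and closed walks $p,q$ such that $(Y+p)\cap Y=\emptyset$ and $Y+p^{\pm1}q^{\pm1}\subseteq Y$ for all four choices of signs.*
2. *If some proper absorbing subset of a list is recurrent, then there is a proper consistent subnetwork.*

*Proof.* In the situation of 1, the set $Y+w$ would miss $Y$ for every odd word $w$, contrary to Lemma 4.

For 2, call a family of pairs $(u,W)$, with $W$ absorbing in $L_u$, *compatible* if $W+\gamma$ meets $W'$ for any two members $(u,W),(u',W')$, possibly equal, and every walk $\gamma$ from $u$ to $u'$. Extend the given recurrent set to a maximal compatible family.

This family contains every $(u,L_u)$ and is closed under $W\mapsto W+\gamma$. It is also closed under intersections at a common vertex, by the Helly property in the algebras $P_\gamma$. So it has a least member $L'_u$ at each vertex $u$, and $L'_{u'}\subseteq L'_u+\gamma$ for every walk $\gamma$ from $u$ to $u'$. Thus the $L'_u$ form a proper subnetwork. It is consistent by (†). ∎

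## 4 Easy Trees

**Theorem 8.** *The structure $\mathbb V$ pp-constructs every easy tree.*

We need three lemmata. They show how to shrink a network over a tree when Lemma 7 gives no subnetwork.

### 4.1 Plain Networks

**Definition 9.** A network is *plain* if the following hold.

- **(P1)** No list has a proper 2-absorbing subuniverse.
- **(P2)** If $\gamma$ is a walk of length at most one from $u$ to $v$, and $Y\subsetneq L_u$ and $Y'\subsetneq L_v$ are absorbing, then $R_\gamma\not\subseteq(Y\times L_v)\cup(L_u\times Y')$.
- **(P3)** No list $L$ has a partition into nonempty sets $Z,O_1,\dots,O_k$ with $k\ge2$ such that $\tau=\bigcup_i(Z\cup O_i)^2$ is a subuniverse of $L^2$.

**Lemma 10.** *A consistent network without proper recurrent sets is plain.*

*Proof.* If $Y$ is 2-absorbing, then $Y+p$ is 2-absorbing by the same term, so the two sets meet. This gives (P1).

Suppose that (P2) fails. Choose closed walks $p,s$ such that $Y+p$ misses $Y$ and $Y'+s$ misses $Y'$. The walk $\gamma$ takes the complement of $Y$ into $Y'$, and $\gamma^{-1}$ takes the complement of $Y'$ into $Y$. So $Y$, $p$, and $q=\gamma s\gamma^{-1}$ contradict Lemma 7.

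Suppose that (P3) fails. The left centre of $\tau$ is $Z$, so $Z$ is absorbing by (F5) and (P1). We claim that an absorbing set $W$ disjoint from $Z$ lies in a single $O_i$.

Fix $z\in Z$. For $a,b,c\in W$, the elements $m(a,b,c)$ and $m(a,b,z)$ lie in $W$ and are $\tau$-related. So the class $O_i$ of $m(a,b,c)$ does not depend on $c\in W$. Likewise it depends on neither $a$ nor $b$. Idempotence gives the claim. Moreover, if $W\subseteq O_i$, then $Z\cup O_i$ is absorbing, being the $\tau$-neighbourhood of $W$.

Choose a closed walk $\gamma$ such that $Z+\gamma$ misses $Z$. By the claim, $Z+\gamma\subseteq O_i$ and $Z+\gamma^{-1}\subseteq O_j$ for some $i,j$. So $Y=Z\cup O_j$ and $Y'=Z\cup O_i$ are proper absorbing sets.

Let $W$ be absorbing and disjoint from $Y$. Then $W\subseteq O_l$ for some $l\ne j$. The absorbing set $(Z\cup O_l)+\gamma$ misses $Z$ and contains $Z+\gamma$, so it lies in $O_i$. Thus $W+\gamma\subseteq Y'$. Symmetrically, $\gamma^{-1}$ takes absorbing sets disjoint from $Y'$ into $Y$. Choosing $p,s,q$ as for (P2) again contradicts Lemma 7. ∎

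### 4.2 Zigzags

Let $\mathbb T$ be a tree that carries an algebra from our variety whose operations are polymorphisms. A *$\mathbb T$-network* is a network whose lists are subuniverses of $T$ and whose relations are the restrictions of $E(\mathbb T)$. Its digraph is balanced, because every power of a closed walk has a realization.

The *branches* at a vertex $o$ are the components of $\mathbb T-o$. If the digraph is connected and no list contains $o$, then all lists meet the same branches at $o$.

A *zigzag* of a balanced digraph is a class of the equivalence relation on edges generated by having the same tail or the same head. We write $\mathrm{up}(a)$ for the zigzag containing the outgoing edges of $a$, and $\mathrm{down}(a)$ for the one containing its incoming edges, when such edges exist.

**Lemma 11.** *Consider a plain $\mathbb T$-network on a connected digraph of height one, in which every list has at least two elements. Suppose that all relations $R_e$ lie in one zigzag $D$ of $\mathbb T$. Then there is a vertex $o$ of $D$, determined by any single list, with the following properties: no list contains $o$, every list meets at least two branches at $o$, and the intersection of a list with a branch is a subuniverse.*

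*Proof.* Each list consists of tails of $D$ or of heads of $D$. Between any two lists, the relation $\operatorname{dist}(x,y)\le n$, for $n$ of the appropriate parity, is pp-defined by an alternating path. So it is a subuniverse.

A list $L$ has even diameter $2r\ge2$. Let $c$ be its centre, the midpoint of a diametral pair. Let $Z$ consist of the elements of $L$ at distance less than $r$ from $c$. Divide the remaining elements into classes $O_1,\dots,O_k$ according to their branch at $c$, so that $k\ge2$. The relation $\operatorname{dist}(x,y)\le2r-2$ on $L$ is the relation $\tau$ of (P3). Hence $Z=\emptyset$, and the $O_i$ are congruence classes, thus subuniverses.

It remains to show that the lists $L,L'$ of adjacent vertices have the same centre. Suppose that their centres $c,c'$ differ, and let $r,r'$ be their radii. Some element of $L$ lies in a branch at $c$ that does not contain $c'$, and it has a neighbour in $L'$. So $r+\operatorname{dist}(c,c')\le r'+1$. Together with the symmetric inequality, this shows that $c,c'$ are adjacent and $r=r'$.

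Let $Y$ be the part of $L$ on the $c'$-side of the edge between $c$ and $c'$. Let $Y'$ be the part of $L'$ on the $c$-side. Both are proper subsets, and
$$\{(x,y)\in L\times L'\mid\operatorname{dist}(x,y)\le2r-1\}=(Y\times L')\cup(L\times Y').$$
This relation contains all adjacent pairs, so it is subdirect, and $Y,Y'$ are nonempty. They are its left and right centres, hence absorbing by (F5) and (P1). This contradicts (P2). ∎

For a connected balanced digraph $\mathbb G$ with at least one edge, let $\partial\mathbb G$ be the digraph whose vertices are the zigzags of $\mathbb G$ and whose edges are the pairs $(\mathrm{down}(v),\mathrm{up}(v))$. It is connected and balanced, and its height is smaller by one.

The zigzags of $\mathbb T$ are edge-disjoint subtrees, and each vertex lies in at most two of them. So two zigzags share at most one vertex, and $\partial\mathbb T$ is a tree. It carries an algebra, namely the quotient of $E(\mathbb T)$ by the join of the two projection kernels. Its edge set is a homomorphic image of the set of directed paths of length two, hence a subuniverse.

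A $\mathbb T$-network on $\mathbb G$ induces a $\partial\mathbb T$-network on $\partial\mathbb G$. The list of a zigzag $X$ is
$$L_X=\mathrm{up}(L_u)=\mathrm{down}(L_v),$$
where $(u,v)$ is any edge in $X$. This is a quotient of both $L_u$ and $L_v$.

If the original network is plain, so is the induced one. A violation that concerns a single list pulls back along the quotient map. A violation of (P2) on an edge $(\mathrm{down}(v),\mathrm{up}(v))$ pulls back to a violation on the walk of length zero at $v$.

A subnetwork is *closed* if every pair in every $R_e$ has both or neither of its entries in the smaller lists. A *one-sided neighbourhood* of a vertex is the set of its out-neighbours or the set of its in-neighbours.

**Lemma 12.** *Consider a plain $\mathbb T$-network on a connected digraph $\mathbb G$, in which every list has at least two elements.*

1. *There is a proper closed subnetwork.*
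2. *If some list lies in a one-sided neighbourhood of $c\in T$, then no list contains $c$.*

*Proof.* We use induction on the height of $\mathbb G$, for all trees at once. For height zero there is a single vertex, and both claims are clear. Otherwise consider the induced network on $\partial\mathbb G$. Call a zigzag of $\mathbb G$ *pinned* if its list is a singleton.

*Case A: no zigzag is pinned.* By induction, the induced network has a proper closed subnetwork. Pull it back to each $L_v$ along $\mathrm{up}$ or $\mathrm{down}$. If $v$ lies in two zigzags, the two results agree by closedness. This proves 1.

For 2, assume by symmetry that $L_v$ consists of out-neighbours of $c$, and put $D=\mathrm{up}(c)$. The vertex $v$ has no incoming edge, since otherwise $\mathrm{down}(v)$ would have the list $\{D\}$. So $\mathrm{up}(v)$ exists, and its list consists of out-neighbours of $D$ in $\partial\mathbb T$.

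By induction, no induced list contains $D$. All induced lists therefore meet the same branches at $D$, and none contains an in-neighbour of $D$. So neither $\mathrm{up}(c)$ nor $\mathrm{down}(c)$ occurs in an induced list, and no list contains $c$.

*Case B: some zigzag is pinned.* Two pinned zigzags are never adjacent, since a common vertex would have a singleton list. Lemma 11 applies to each pinned zigzag and assigns a centre to it.

Let $K$ be a component of $\partial\mathbb G$ minus the pinned zigzags. Let $v$ be a vertex shared by a zigzag $X\in K$ and a pinned zigzag, whose list is $\{D\}$. Then $L_X$ lies in a one-sided neighbourhood of $D$. By induction, no list on $K$ contains $D$. So all lists on $K$ meet the same branches of $\partial\mathbb T$ at $D$, and they meet at least two.

Each branch at $D$ is attached to $D$ at one vertex of $\mathbb T$. The list $L_v$ is exactly the set of attachment vertices of the branches that are met.

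Let $v'$ be another vertex shared by a zigzag of $K$ and a pinned zigzag, with list $\{D'\}$. Then some list on $K$ consists of neighbours of $D'$. Since it meets two branches at $D$, we have $D'=D$, and consequently $L_{v'}=L_v$. As $\partial\mathbb G$ is connected, all pinned zigzags have the same list $\{D\}$ and the same centre $o$.

No list contains $o$. For vertices of pinned zigzags this is part of Lemma 11. Suppose that $o\in L_u$, where $u$ lies in a zigzag of $K$. Then a list on $K$ contains a zigzag through $o$ other than $D$. So the branch attached at $o$ is met, and $o\in L_v$ for $v$ as above. This is a contradiction.

Hence all lists meet the same branches at $o$, and at least two of them. A list can therefore lie in the neighbourhood of $c$ only if $c=o$, which proves 2.

For 1, intersect all lists with one of these branches. On pinned zigzags this gives subuniverses, by Lemma 11. The other new lists are images of these along walks, so they are subuniverses too. ∎

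*Proof of Theorem 8.* The core of a tree is a tree, so let $\mathbb T$ be an easy core tree. Equip it with a Taylor algebra of polymorphisms as in Lemma 3.

We first show that every consistent $\mathbb T$-network has a solution. It suffices to find a proper consistent subnetwork whenever some list is not a singleton. By Lemmata 7 and 10, we may assume that the network is plain.

Take a component $K$ of the subgraph induced by the vertices with non-singleton lists, and shrink the lists on $K$ by Lemma 12. Edges leaving $K$ have a singleton list at one end, so we obtain a subnetwork, with lists $L'_v$.

Consider an old realization of a closed walk $w$ at $v$ with both ends in $L'_v$. On each maximal stretch of $w$ inside $K$, it lies entirely inside or entirely outside the new lists. A stretch of the second kind contains no end of $w$, so it is flanked by singleton lists. There we may substitute any realization within the new lists. Hence the new relation of $w$ is $R_w\cap(L'_v)^2$, and the subnetwork is consistent.

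Now let $\Sigma$ be a height-one condition, and let the polymorphisms $g^{\mathbb V}$ satisfy it in $\mathbb V$. The indicator digraph [9] has a vertex $(g,x)$ for each $n$-ary symbol $g$ and each $x\in T^n$. It has an edge from $(g,x)$ to $(g,y)$ whenever $x_i\to y_i$ for all $i$. Its vertices are then identified as $\Sigma$ dictates.

Give $(g,x)$ the image of $g^{\mathbb V}$ under $i\mapsto x_i$, which is a ballot on $T$. Identified vertices get equal ballots, because $\Sigma$ holds in $\mathbb V$. Give each edge the image of $g^{\mathbb V}$ under $i\mapsto(x_i,y_i)$. Lemma 6 yields a consistent $\mathbb T$-network. A solution is a family of polymorphisms of $\mathbb T$ satisfying $\Sigma$. The theorem follows from (F1). ∎

## 5 Bounded Width and Cyclic Polymorphisms

**Theorem 13.** *The structure $\mathbb V$ pp-constructs every finite structure that has bounded width and cyclic polymorphisms of all odd prime arities.*

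In this section $\mathbf A$ has property (O) and is as in Lemma 3. We show that every consistent network has a solution.

### 5.1 Pivots

Fix a vertex $r$ and a surjective homomorphism $h_0\colon L_r\to Q$ with $|Q|\ge2$. For a walk $\gamma$ from $u$ to $r$, put
$$\bar R_\gamma=\{(a,h_0(b))\mid(a,b)\in R_\gamma\}.$$
Let $H_u$ be the set of those $\bar R_\gamma$ that are maps $L_u\to Q$. A *coordinate* of a walk $w$ is a map $P_w\to Q$ of the form $x\mapsto h(x_i)$, where $h\in H_u$ and $u$ is the vertex at position $i$. Two homomorphisms with the same domain are *independent* if their joint image is the product of their images.

**Definition 14.** The map $h_0$ is a *pivot* if the following hold.

- **(Q1)** Every $\bar R_\gamma$ is a map or the full relation. For every closed walk $\gamma$ at $r$, the image of $R_\gamma$ in $Q^2$ is a permutation or the full relation.
- **(Q2)** Pairwise independent $h_1,\dots,h_k\in H_u$ jointly map $L_u$ onto $Q^k$.
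- **(Q3)** Let $w$ be a closed walk at $u$ with $R_w$ almost reflexive. Let $f_1,\dots,f_k$, $k\ge0$, be pairwise independent coordinates of $w$, each independent of the first entry and also of the last entry. Then for all $a\in L_u$ and $b\in Q^k$, some realization $x$ from $a$ to $a$ has $f_j(x)=b_j$ for all $j$.

**Lemma 15.** *A consistent network with a pivot has a proper consistent subnetwork.*

*Proof.* The permutations in (Q1) form a group $\Gamma$ of automorphisms of $Q$. Suppose that $p$ induces $\sigma\in\Gamma$ with $\sigma^2=\mathrm{id}$. Take an odd word $w$ in $p,p$ with $R_w$ almost reflexive. It induces $\sigma$, and $R_w$ is reflexive by (Q3). So $\sigma=\mathrm{id}$. Thus $\Gamma$ has odd order, and it is solvable by the Feit–Thompson theorem [15].

It follows that $\Gamma$ fixes some $z\in Q$. To see this, go up a subnormal series with factors of prime order. Suppose that one subgroup fixes $a$, and that $\sigma$ generates the next factor, of order $\ell$. For a cyclic term $c$ of arity $\ell$, the next subgroup fixes $c(a,\sigma a,\dots,\sigma^{\ell-1}a)$.

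The joint image of two coordinates of a walk is the image of $R_\gamma$ for a closed walk $\gamma$ at $r$. By (Q1), they are either independent or differ by an element of $\Gamma$. In the latter case they take the value $z$ simultaneously. Also by (Q1), a coordinate that is not independent of an end entry, at a vertex $u$, is obtained by applying a member of $H_u$ to that entry.

Put
$$L'_u=\{a\in L_u\mid h(a)=z\text{ for all }h\in H_u\}.$$
This is a subuniverse. It is nonempty by (Q2), applied to a maximal pairwise independent subset of $H_u$. Moreover $L'_r\ne L_r$, since $h_0\in H_r$.

Let $w$ be closed at $u$ with $R_w$ almost reflexive, and let $a\in L'_u$. Among the coordinates that are independent of each end entry, take a maximal pairwise independent family. By (Q3), some realization from $a$ to $a$ gives all of them the value $z$. It then gives every coordinate the value $z$, so it stays within the new lists.

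Applied to walks that cross one edge and return, this shows that the new lists form a subnetwork. Applied to odd words, it shows consistency. ∎

### 5.2 Finding a Pivot

**Lemma 16.** *If all lists are absorption-free and some list is not a singleton, then there is a pivot.*

*Proof.* Quotients and finite products of absorption-free algebras are absorption-free. (For a product, consider a projection and then its fibres.) Let $h_0$ map some list onto a simple algebra $Q$ with $|Q|\ge2$. We need three facts.

(i) *If $B$ is absorption-free, then every subdirect $R\le B\times Q$ is a map or is full.*

If $R$ is not a map, then it is linked, because $Q$ is simple. Now apply (F5) to the relation $\{((b,x),(b',x'))\mid(b,x')\in R\}$ on $B\times Q$.

(ii) *A subdirect $R\le Q^k$ with full binary projections is full.*

Take a counterexample with least $k$, so that $k\geq 3$. By (i), each entry is a function of the others, which are arbitrary. Fix all but three entries. We get a subalgebra of $Q^3$ in which any two entries are arbitrary and determine the third. Its projection kernels satisfy $\alpha_1\wedge\alpha_2=\alpha_1\wedge\alpha_3=0$ and $\alpha_1\wedge(\alpha_2\vee\alpha_3)=\alpha_1\ne0$. This contradicts meet-semidistributivity.

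(iii) *Let $B$ be absorption-free, and let $f\colon B\to Q$ be a surjective homomorphism. If $f$ is independent of each of the quotient maps by the congruences $\alpha$ and $\beta$, then it is independent of the quotient map by $\alpha\wedge\beta$.*

Take $n>|B|$. Consider the algebra of $n\times n$ matrices over $B$ in which each row lies in an $\alpha$-class and each column lies in a $\beta$-class. Its image under $f$ contains all matrices with constant rows and all matrices with constant columns. By (ii), it is all of $Q^{n\times n}$.

Choose a matrix whose image has pairwise distinct rows. Two of its rows lie in the same $\alpha$-class, so $f$ separates two $(\alpha\wedge\beta)$-related elements. Now (i) gives independence.

Facts (i) and (ii) give (Q1) and (Q2). For (Q3), pass from $P_w$ repeatedly to proper absorbing subuniverses, until an absorption-free algebra $B$ is reached. A homomorphism onto an absorption-free algebra stays surjective at each step. So all the assumed independences hold on $B$, and the relation $S$ of end pairs of $B$ is subdirect.

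The relation $S$ is almost reflexive, hence reflexive by Lemma 4. By (iii), each $f_j$ is independent of the tuple formed by the two end entries and $f_1,\dots,f_{j-1}$. So $B$ maps onto $S\times Q^k$. ∎

In the presence of absorption, the pivot will come from the next lemma.

**Lemma 17.** *Suppose that a consistent network has proper absorbing subsets of lists, but none of them is recurrent. Then there is a closed walk $\gamma_0$ at some vertex $r$ such that $\theta=R_{\gamma_0}$ is a congruence other than $L_r^2$, and every walk $\delta$ from $r$ to a vertex $u$ satisfies one of the following:*

1. *$R_{\delta\delta^{-1}}\subseteq\theta$;*
2. *$Y+\gamma_0\delta=L_u$ for every absorbing $Y\subseteq L_r$.*

*Proof.* Let $I(\gamma)$ be the family of those sets $Y+\gamma$, with $Y$ absorbing, that are not the whole list. Call $\gamma$ *narrow* if $I(\gamma)\ne\emptyset$. By hypothesis, every proper absorbing set is disjoint from another absorbing set. So $\gamma$ is narrow exactly if $R_\gamma$ misses a product of two absorbing sets. In particular, reverses of narrow walks are narrow.

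We have $I(\alpha\gamma)\subseteq I(\gamma)$, and every member of $I(\gamma\beta)$ is $W+\beta$ for some $W\in I(\gamma)$. So subwalks of narrow walks are narrow. Call a narrow walk *tight* if it minimizes $|I(\gamma)|+|I(\gamma^{-1})|$ among narrow walks. For tight $\gamma$ we get:

- **(T1)** If $\alpha\gamma$ is narrow, then it is tight and $I(\alpha\gamma)=I(\gamma)$.
- **(T2)** If $\gamma\beta$ is narrow, then it is tight and $W\mapsto W+\beta$ is a bijection $I(\gamma)\to I(\gamma\beta)$.

*Claim: if $\gamma$ is tight, then so is $\gamma\gamma^{-1}$.*

Suppose that $\gamma\gamma^{-1}$ is not narrow. Then the members of $I(\gamma)$ intersect pairwise. By the Helly property, their intersection $Z_0$ is absorbing.

If $\eta$ is narrow, then $\eta p\eta^{-1}$ is narrow for some closed walk $p$: choose $p$ so that it moves a member of $I(\eta)$ off itself. Applying this twice and passing to a subwalk, we find a walk $\delta$ such that $\gamma\delta\gamma$ is narrow. By (T1) and (T2), the map $W\mapsto W+\delta\gamma$ permutes $I(\gamma)$.

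Let $e$ be a positive power of $\delta\gamma$ with $R_{ee}=R_e$. Then $W+e=W$ for all $W\in I(\gamma)$. So $e$ is tight and $I(e)=I(\gamma)$. The set $Z=Z_0+e$ lies in every member of $I(e)$. Hence it is the least member, and $Z+e=Z$.

Choose $p$ such that $Z+p$ misses $Z$, and put $\bar p=epe^{-1}$. Then $Z+\bar p$ misses $Z$, so $\bar p$ and $\bar p^{-1}$ are narrow. By (T1) and (T2), both maps
$$W\mapsto W+p^{\pm1}e^{-1}$$
are inclusion-preserving bijections from $I(e)$ onto $I(e^{-1})$. So $I(e^{-1})$ has a least member $Z'$, and $Z+\bar p^{\pm1}=Z'$.

Since $R_{ee}=R_e$, we have $Z'+e^{-1}=Z'$. The same argument, with $e^{-1}$ and $Z'$, therefore gives a closed walk $\bar q$ with $Z'+\bar q^{\pm1}=Z$. This contradicts Lemma 7 and proves the claim.

By the claim, $(\gamma\gamma^{-1})^{2^k}$ is tight whenever $\gamma$ is. For large $k$ its relation is a congruence. Fix a vertex $r$ with such a walk. Among the tight closed walks at $r$ whose relation is a congruence, choose $\gamma_0$ with $\theta=R_{\gamma_0}$ maximal. Since $\gamma_0$ is narrow, $\theta\neq L_r^2$.

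If $\delta$ fails 2, then $\gamma_0\delta$ is tight. So a power of $\gamma_0\delta\delta^{-1}\gamma_0^{-1}$ is tight, and its relation is a congruence containing $\theta$ and $R_{\delta\delta^{-1}}$. By maximality, 1 holds. ∎

**Lemma 18.** *If $\mathbf A$ has (O), then every consistent network has a solution.*

*Proof.* We use induction on $\sum_v|L_v|^2$. If all lists are singletons, there is nothing to prove. By Lemmata 7, 15, and 16, we may assume that the hypothesis of Lemma 17 holds.

Call a minimal absorbing subuniverse a *block*. Distinct blocks are disjoint, and an absorbing set contains every block that it meets. It follows that surjective homomorphisms map blocks onto blocks.

Form a new network with a vertex $(v,Y)$, with list $Y$, for each block $Y$ of each $L_v$. For an edge $e$ from $u$ to $v$, join $(u,Y)$ to $(v,Y')$ by the relation $R_e\cap(Y\times Y')$ whenever it is nonempty. This relation is subdirect, because its projections are absorbing in $L_u$ and $L_v$.

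The new network is consistent by (†), and it has a smaller sum of squares. So it has a solution $s$. Put
$$X_v=\{s(v,Y)\mid Y\text{ is a block of }L_v\}.$$

**(∗)** If a walk has a realization through prescribed absorbing sets, then it has one with all entries in the sets $X_v$.

Indeed, the realizations in question contain a block of $P_\gamma$. This block projects onto a walk in the new network, and we apply $s$ to that walk.

By (∗), the subuniverses generated by the $X_v$ form a subnetwork. If $R_w$ is almost reflexive, then by Lemma 4 and (∗) every element of $X_v$ returns to itself along $w$ inside this subnetwork. So the subnetwork is consistent. If it is proper, we are done. Assume therefore that each $X_v$ generates $L_v$.

Take $r,\gamma_0,\theta$ from Lemma 17. We show that the quotient map $h_0\colon L_r\to Q=L_r/\theta$ is a pivot. Lemma 15 and induction then finish the proof.

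For (Q1), let $\gamma$ lead from $u$ to $r$, and put $\delta=\gamma^{-1}$. In case 1 of Lemma 17, $\bar R_\gamma$ is a map. In case 2, the relation $R_{\gamma_0\delta}$ contains $X_r\times X_u$ by (∗). In idempotent algebras, a product of generating sets generates the product. So this relation is full, and $\bar R_\gamma$ is full as well. The statement on closed walks follows by applying this to $\gamma_0\gamma$.

The set $\bar X=h_0(X_r)$ generates $Q$, and each of its elements lies in a block. Distinct elements lie in distinct blocks: if two blocks $Y,Y'$ of $L_r$ have the same image, then $\theta$ meets $Y\times Y'$, so $s(r,Y)$ and $s(r,Y')$ are $\theta$-related by (∗). Also by (∗), every $h\in H_u$ maps $X_u$ into $\bar X$.

For (Q3), first let $a\in X_u$ and $b\in\bar X^k$. Require that the first entry lie in the block of $a$, that the last entry do so too, and that each $f_j$ take a value in the block of $b_j$. These conditions define absorbing subsets of $P_w$. The first two meet by Lemma 4, and all other pairs meet by independence.

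By the Helly property and (∗), some realization with entries in the sets $X_v$ satisfies all the conditions. It leads from $a$ to $a$ and has $f_j=b_j$ for all $j$. The pairs $(a,b)$ attained by closed realizations form a subuniverse, so all pairs in $L_u\times Q^k$ are attained. The same argument for the walk of length zero, without the conditions on the ends, gives (Q2). ∎

*Proof of Theorem 13.* We may assume that the structure is a core. Choose a reduct $\mathbf A$ of its idempotent polymorphism algebra with (O), as in Lemma 3. Let $F_n$ be the algebra of $n$-ary term operations of $\mathbf A$.

Let $\Sigma$ be a height-one condition that holds in $\mathbb V$. Take a vertex with algebra $F_n$ for each $n$-ary symbol, and a vertex with algebra $F_k$ for each identity in $k$ variables. For each side $g(x_{\sigma(1)},\dots,x_{\sigma(n)})$ of an identity, join $g$ to that identity by the graph of the substitution homomorphism $F_n\to F_k$.

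Each symbol and each identity determines a polymorphism of $\mathbb V$. Its image under the map sending $i$ to the $i$-th projection is a ballot on the corresponding algebra. The substitution homomorphisms carry these ballots to one another, so Lemma 6 applies. A solution, given by Lemma 18, provides terms of $\mathbf A$ that satisfy $\Sigma$. Now use (F1). ∎

## 6 The Hardest Easy Tree

**Theorem 19.** *There is an easy tree $\mathbb H$ with 635 vertices that pp-constructs $\mathbb V$.*

We first define $\mathbb V$ in a small tree with distinguished sets of edges, and then encode these sets by paths.

### 6.1 A Tree with Distinguished Edges

Let $\mathbb T_0$ be the tree with 25 vertices and the following 24 edges:
$$\begin{aligned}
&o\to a_s\leftarrow b_s &&\text{for } s\in V\cup\{*\},\\
&a_s\to c_s\leftarrow d_s\leftarrow e_s\leftarrow f_s &&\text{for } s\in V,\\
&o\leftarrow z_0\to z_1\to z_2\to z_3.
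\end{aligned}$$

| Level | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Vertices | $f_s,\ z_0$ | $o,\ b_s,\ e_s,\ z_1$ | $a_s,\ d_s,\ z_2$ | $c_s,\ z_3$ |

The vertices $o,a_s,b_s$ form the *spider*. We distinguish nine sets of edges, also denoted by $E_1,\dots,E_9$:
$$\begin{aligned}
M_{k,l}&=\{(b_k,a_k),(o,a_l),(b_0,a_0)\}\qquad\text{for distinct }k,l\in\{-1,1,*\},\\
N&=\{(o,a_s),(e_s,d_s)\mid s\in V\},\\
N'&=\{(o,a_{-1}),(o,a_1),(e_0,d_0)\},\\
S&=\{(z_1,z_2)\}\cup\{(e_s,d_s)\mid s\in V\}.
\end{aligned}$$
Write $E$ for the full edge set.

**Lemma 20.** *The relations of $\mathbb V$, transferred to $A=\{a_{-1},a_0,a_1\}$ by $s\mapsto a_s$, have connected pp-definitions from $E,E_1,\dots,E_9$.*

*Proof.* The set $A$ is the set of heads of $M_{-1,1}$, and $a_1$ is the only head of $M_{-1,1}\cap N$.

The formula $\exists u\,(M_{k,l}(u,x)\wedge M_{k,l'}(u,y))$ defines the bijection that fixes $a_k$ and $a_0$ and replaces $a_l$ by $a_{l'}$. Starting from $A$, replace $a_1$ by $a_*$, then $a_{-1}$ by $a_1$, and then $a_*$ by $a_{-1}$. The composition is $\mathrm{Neg}$.

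On $A$, the formula $\exists u\,(M_{-1,1}(u,x)\wedge E(u,y))$ says that $x=a_1$ or $x=y$. Conjugating by $\mathrm{Neg}$ gives the relation "$x=a_{-1}$ or $x=y$". The order is then defined by
$$\exists u\,\bigl((x=a_{-1}\vee x=u)\wedge(y=a_1\vee y=u)\bigr).$$

For $y\in A$, let $J(y,u)$ be the formula
$$\exists v,x\,\bigl(E(y,v)\wedge E(x,v)\wedge N(u,x)\bigr).$$
It relates $a_s$ exactly to $o$ and $e_s$. Let $J'$ be the same formula with $N'$ in place of $N$. It relates $a_{\pm1}$ only to $o$, and $a_0$ only to $e_0$.

Next, let $\pi(u,x)$ be
$$\exists v_0,\dots,v_3\,\bigl(E(v_0,u)\wedge E(v_0,v_1)\wedge S(v_1,v_2)\wedge E(v_2,v_3)\wedge E(x,v_3)\bigr).$$
It defines the pairs $(o,z_2)$, $(z_1,z_2)$, $(e_s,a_s)$, and $(e_s,d_s)$. So the formula $\lambda(u',u)$ given by
$$\exists x',x,v\,\bigl(\pi(u',x')\wedge E(v,x')\wedge E(v,x)\wedge\pi(u,x)\bigr)$$
defines the equivalence relation with classes $\{o,z_1\}$ and $\{e_{-1},e_0,e_1\}$.

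Finally, consider
$$\exists u',u\,\bigl(J'(w,u')\wedge\lambda(u',u)\wedge J(y,u)\wedge J(z,u)\bigr).$$
For $w=a_0$, the variable $u$ ranges over the $e_s$, and the formula says $y=z$. For $w=a_{\pm1}$, the choice $u=o$ allows all $y,z\in A$. This is $\mathrm{Cond}$. ∎

**Lemma 21.** *There is a cyclic ternary operation $F$, defined on triples from a common level of $\mathbb T_0$, that preserves the levels, $E$, and each $E_j$.*

*Proof.* Fix a cyclic ternary polymorphism $g$ of $\mathbb V$. It vanishes only at $(0,0,0)$. Define $F$ by the first rule that applies.

1. If some entry is $z_j$, the value is $z_j$.
2. If no entry is in the spider, then all entries carry the same letter. Keep the letter and apply $g$ to the indices.
3. If only some entries are in the spider, the value is $o$ on level 1. On level 2 it is $a_t$, where $t$ is the value of $g$ on the indices, with $*$ read as $0$.
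4. If all entries have index $0$, the value is their common entry.
5. For $k\in\{-1,1,*\}$, let an entry vote $1$ if its index is $k$, vote $0$ if its index is $0$, and vote $-1$ otherwise. (So $o$ always votes $-1$.) Say that $k$ *wins* if $g$ maps the votes to $1$. If $k$ wins, the value is $b_k$ or $a_k$, according to the level. If nobody wins, it is $o$ or $a_*$.

At most one $k$ wins, since $g$ is monotone and odd. Clearly $F$ is cyclic. On a triple of vertices $a_s,d_s$ with indices in $V$, the index of the value is given by $g$, and its letter is $d$ exactly if all three letters are $d$.

Consider three edges between the same two levels.

*Levels 2 and 3.* If one edge is $(z_2,z_3)$, so is the result. Otherwise the result is $(a_t,c_t)$ or $(d_t,c_t)$.

*Levels 0 and 1.* Three edges of the form $(f_s,e_s)$ give an edge of that form. In all other cases the tails give $z_0$, and the heads give $z_1$ or $o$.

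*Levels 1 and 2.* Rules 1, 2, and 3 give $(z_1,z_2)$, $(e_t,d_t)$, and $(o,a_t)$, respectively. Suppose that all three edges are in the spider. If the tails give $o$, any value of the heads is adjacent to it. If they give $b_0$, then all heads are $a_0$. If $k$ wins on the tails, then it wins on the heads, because no vote for $k$ decreases along an edge.

The same computation shows that $N$ and $S$ are preserved. So is $N'$, since $g$ vanishes only at the zero tuple. The three edges of $M_{k,l}$ give $k$ the votes $1,-1,0$, at both of their ends. According to the value of $g$ on the votes, the result is $(b_k,a_k)$, $(o,a_l)$, or $(b_0,a_0)$. ∎

### 6.2 Encoding the Distinguished Edges

*Proof of Theorem 19.* Obtain $\mathbb H$ by replacing each edge $\varepsilon=(x,y)$ of $\mathbb T_0$ with a path $\mathbb P_\varepsilon$. It starts with $x\to p_1$, ends with $p_{10}\to y$, and has nine *slots* in between. Slot $j$ is

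- *short*, $p_j\to p_{j+1}$, if $\varepsilon\in E_j$;
- *long*, $p_j\to q_j\leftarrow r_j\to p_{j+1}$, otherwise.

Since $\sum_j|E_j|=31$, the tree $\mathbb H$ has $24\cdot29-2\cdot31=634$ edges and 635 vertices. The vertices of $\mathbb T_0$ are exactly those whose level in $\mathbb H$ is divisible by 11.

*The tree $\mathbb H$ pp-constructs $\mathbb V$.* Let $\mathbb Q_0$ be the path of the above form with all slots long, and let $\mathbb Q_j$ be the one in which only slot $j$ is short. If a homomorphism from such a path to $\mathbb H$ starts at a vertex of $\mathbb T_0$, then by levels it runs through a single $\mathbb P_\varepsilon$ from end to end.

The path $\mathbb Q_0$ maps onto every $\mathbb P_\varepsilon$. For $j\geq 1$, the path $\mathbb Q_j$ maps onto $\mathbb P_\varepsilon$ exactly if $\varepsilon\in E_j$. The reason is that a short slot is the middle edge of a directed path of length three, while no edge of a long slot is.

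In the formulas of Lemma 20, replace $E$ by $\mathbb Q_0$ and $E_j$ by $\mathbb Q_j$. To fix the levels, add an existentially quantified copy of $\mathbb H$, and join its vertex $o$ by $\mathbb Q_0$ to one free variable. Endomorphisms of $\mathbb H$ preserve levels and the formulas are connected. So all original variables are forced into $T_0$. No solution is lost, since $o\to a_s$ for all $s$.

Thus $\mathbb H$ pp-defines a copy of $\mathbb V$ together with isolated elements. This structure is homomorphically equivalent to $\mathbb V$.

*The tree $\mathbb H$ is easy.* We extend $F$ to a polymorphism of $\mathbb H$. Consider three new vertices on a common level, lying on $\mathbb P_{\varepsilon_1},\mathbb P_{\varepsilon_2},\mathbb P_{\varepsilon_3}$. For a common $i$, each has the form $q_{i-1}$, $p_i$, or $r_i$.

Put $\varepsilon=F(\varepsilon_1,\varepsilon_2,\varepsilon_3)$. By Lemma 21, a slot that is long in $\mathbb P_\varepsilon$ is long in one of the three paths. Let the value be the following vertex of $\mathbb P_\varepsilon$:

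- $q_{i-1}$, if it exists in $\mathbb P_\varepsilon$ and some entry has the form $q_{i-1}$;
- $r_i$, if it exists in $\mathbb P_\varepsilon$, no entry has the form $q_{i-1}$, and every entry whose path has a long slot $i$ has the form $r_i$;
- $p_i$ otherwise.

A value of the form $q$ or $r$ occurs only if some entry has that form. So three first edges give the first edge of $\mathbb P_\varepsilon$, and similarly for last edges.

For three edges in slot $j$, the tails give $p_j$ or $r_j$, and the heads give $q_j$ or $p_{j+1}$. The result is an edge unless it is $(p_j,p_{j+1})$ and slot $j$ of $\mathbb P_\varepsilon$ is long. In that situation one of the three edges starts at $p_j$ in a long slot. It ends at $q_j$, so the heads in fact give $q_j$.

On a triple that is not on a common level, take the first entry of least level, as in [9, Lemma 10]. The result is a ternary wnu polymorphism of $\mathbb H$. Since $\mathbb K_3$ has none, $\mathbb H$ is easy by (F1). ∎

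### 6.3 Consequences

*Proof of Theorem 1.* Theorem 8 gives the implication from 1 to 2. Theorem 19 gives the converse and the last sentence. Lemma 2, with (F1) and (F3), gives the implication from 2 to 3. Theorem 13 gives its converse. ∎

**Corollary 22.**

1. *A height-one condition holds in all easy trees if and only if it holds in $\mathbb V$. In particular, this is decidable.*
2. *A tree is easy if and only if it has bounded width, if and only if it has a ternary wnu polymorphism.*
3. *For the tree $\mathbb H$ of Theorem 19, $\operatorname{CSP}(\mathbb H)$ is P-complete, and $\mathbb H$ has no symmetric polymorphism of any arity at least two.*

*Proof.* Item 1 follows from Theorem 1 and (F1). The conditions in item 2 hold in $\mathbb V$ and fail in $\mathbb K_3$.

For item 3, the sets $\{0\}$ and $\{0,1\}$ are pp-definable in $\mathbb V$. On $\{0,1\}$, the formula $\exists u\,(\mathrm{Cond}(w,y,u)\wedge z\le u)$ says that $w=y=0$ implies $z=0$. So $\mathbb V$, and hence $\mathbb H$, pp-constructs Horn-3SAT. Finally, a symmetric polymorphism of $\mathbb V$ would have only essential arguments and would vanish at $(1,-1,0,\dots,0)$, contrary to Lemma 2. ∎

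## 7 Open Problems and Future Work

We have not tried to minimize $\mathbb H$. Since $\mathbb V$ has neither a majority nor a binary symmetric polymorphism, the computations in [9] show that a hardest easy tree needs more than 20 vertices.

**Question 1.** What is the smallest easy tree that pp-constructs $\mathbb V$? Can an easy triad, or an easy special tree, do so?

Theorem 1 describes the structures that easy trees pp-construct. It does not say which of them are equivalent to a tree.

**Question 2.** Which finite structures are pp-interconstructible with a tree?

## References

1. L. Barto, Z. Brady, A. Bulatov, M. Kozik, D. Zhuk. Minimal Taylor algebras as a common framework for the three algebraic approaches to the CSP. *LICS*, 2021. Numbering as in arXiv:2104.11808v1.
2. L. Barto, J. Bulín. CSP dichotomy for special polyads. *Int. J. Algebra Comput.* 23, 2013.
3. L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.* 8, 2012.
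4. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61, 2014.
5. L. Barto, M. Kozik, M. Maróti, T. Niven. CSP dichotomy for special triads. *Proc. Amer. Math. Soc.* 137, 2009.
6. L. Barto, M. Kozik, T. Niven. The CSP dichotomy holds for digraphs with no sources and no sinks. *SIAM J. Comput.* 38, 2009.
7. L. Barto, A. Krokhin, R. Willard. Polymorphisms, and how to use them. *Dagstuhl Follow-Ups* 7, 2017.
8. L. Barto, J. Opršal, M. Pinsker. The wonderland of reflections. *Israel J. Math.* 223, 2018.
9. M. Bodirsky, J. Bulín, F. Starke, M. Wernthaler. The smallest hard trees. arXiv:2205.07528v1, 2022.
10. Z. Brady. Examples, counterexamples, and structure in bounded width algebras. arXiv:1909.05901, 2019.
11. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
12. J. Bulín. On the complexity of $\mathbb H$-coloring for special oriented trees. *European J. Combin.* 69, 2018.
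13. J. Bulín, D. Delić, M. Jackson, T. Niven. A finer reduction of constraint problems to digraphs. *Log. Methods Comput. Sci.* 11, 2015.
14. C. Carvalho, A. Krokhin. On algebras with many symmetric operations. *Int. J. Algebra Comput.* 26, 2016.
15. W. Feit, J. G. Thompson. Solvability of groups of odd order. *Pacific J. Math.* 13, 1963.
16. W. Gutjahr, E. Welzl, G. Woeginger. Polynomial graph-colorings. *Discrete Appl. Math.* 35, 1992.
17. P. Hell, J. Nešetřil, X. Zhu. Duality and polynomial testing of tree homomorphisms. *Trans. Amer. Math. Soc.* 348, 1996.
18. M. Kozik. Solving CSPs using weak local consistency. *SIAM J. Comput.* 50, 2021.
19. M. Kozik, A. Krokhin, M. Valeriote, R. Willard. Characterizations of several Maltsev conditions. *Algebra Universalis* 73, 2015.
20. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67, 2020.
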